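# The optimal rate for computing fixed points of multivalued mappings with an unknown contractive selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $T$ be a mapping on $\mathbb R^n$ with closed convex values. Suppose we know only that some selection of $T$ is $\delta$-Lipschitz, $0\le\delta\le1$, and has a fixed point within distance $D$ of the starting point. We give an algorithm that finds $x$ with $d(x,T(x))\le\varepsilon$ by projections onto values of $T$. For fixed $\delta<1$ it needs $O((D/\varepsilon)^{\pi/\arccos\delta})$ projections, and for $\delta=1$ it needs $\exp((\pi+o(1))D/\varepsilon)$, whatever the dimension. In sufficiently high dimension both bounds are optimal, even among randomized methods that see whole values of $T$. The algorithm solves mixed variational inequalities whose convex-valued cost operator contains an unknown strongly monotone Lipschitz selection, or a cocoercive selection with a solution.

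**Keywords.** Multivalued mixed variational inequality, contractive selection, nonexpansive selection, oracle complexity, conformal mapping.

**Mathematics Subject Classification:** 65K15, 47H04, 47H09, 90C60

## 1 Introduction

Anh and Muu [2] reduce multivalued mixed variational inequalities to fixed point problems for mappings having a contractive or nonexpansive selection. To follow a selection, they require the cost operator to be monotone and Lipschitz in the Hausdorff distance, and they project each chosen value onto the next image. In their Remark 3.2 they ask whether this careful choice can be dispensed with, and express doubt. Their hypotheses are restrictive, since a lower semicontinuous monotone mapping is single-valued on the interior of its domain [6]. This leaves the question on which the approach rests: *is the mere existence of a contractive selection enough to compute a fixed point, and at what cost?*

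Nadler's iteration [9] requires the whole mapping to be a contraction; see [15] for the complexity of fixed points of such mappings. The solver of Beyn and Rieger [4] also imposes Lipschitz and one-sided Lipschitz conditions on the whole mapping. Computing general Kakutani fixed points is PPAD-complete [12]. If the selection is constant, the problem is convex feasibility with a separation oracle, and the relaxation method [1, 8, 11] has the optimal dimension-free rate $N^{-1/2}$. We know of no earlier dimension-free rate for an unknown selection with constant $0<\delta\le1$.

In this paper we answer the question for mappings with closed convex values. Put $\theta=\arccos\delta$ and, for $N\ge2$,
$$\varepsilon_\delta(N):=\frac{\sin\theta}{\sinh\big(\frac\theta\pi\ln N\big)}\quad(0\le\delta<1),\qquad \varepsilon_1(N):=\frac{\pi}{\ln N}.$$
Suppose the selection has a fixed point within distance $D$ of the starting point. We prove that the best residual that $N$ evaluations can guarantee in all dimensions lies between $D\varepsilon_\delta(N)/45$ and $10D\varepsilon_\delta(N)$. For $\delta=1$ it is asymptotic to $\pi D/\ln N$. Thus a contractive selection always suffices, but the geometric rate of the Banach principle is replaced by the power $N^{-\arccos(\delta)/\pi}$. For comparison, a nonexpansive mapping that can itself be evaluated admits the rate $2D/(N+1)$ [7].

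The algorithm combines all past separating directions. Its weights come from the conformal map of the disk onto a conic region, found by Kanas and Wiśniowska [5] and, for the parabola, by Rønning [14]. The analysis uses the multiplier idea of Zames and Falb [17] and the fact that Lipschitz maps act boundedly on Dirichlet forms [3]. The lower bound combines a Wiener–Hopf factorization, built from the same conformal map, with the hiding of coordinates used in [10, 16].

## 2 Fixed Point Formulations

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $F(x)\subseteq\mathbb R^n$ be nonempty, closed and convex for each $x\in C$. Problem (VIP) asks for $x^*\in C$ and $w^*\in F(x^*)$ with
$$\langle w^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\qquad\forall x\in C.\tag{2.1}$$
Let $\psi$ be the extension of $\varphi$ by $+\infty$ outside $C$. Then (2.1) says that $-w^*\in\partial\psi(x^*)$, so we measure accuracy by
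$$\operatorname{res}(x):=d\big(0,F(x)+\partial\psi(x)\big).$$

We write $P_A$ for the Euclidean projection onto $A$, and use the following terms.

- A *selection* of a multivalued mapping $T$ is a single-valued mapping $f$ with $f(x)\in T(x)$ for all $x$.
- A mapping $g$ is *$\beta$-strongly monotone* if $\langle g(x)-g(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\beta=0$.
- A mapping $g$ is *$\gamma$-cocoercive* if $\langle g(x)-g(y),x-y\rangle\ge\gamma\|g(x)-g(y)\|^2$ for all $x,y$.
- $\mathcal T(\delta,D)$ is the class of mappings $T$ on $\mathbb R^n$ with closed convex values that have a $\delta$-Lipschitz selection $f$ with a fixed point of norm at most $D$.

Members of $\mathcal T(\delta,D)$ need not be continuous or bounded. The selection is never available to an algorithm.

**Remark 2.1** In [2] the selection property is worded for one pair of points at a time. We use one selection for all pairs, because the pairwise condition alone does not give a fixed point. For instance, let $T(x)$ be a side of a fixed triangle that does not contain $x$. Any two values meet, and $T$ has no fixed point.

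The fixed point mapping of [2] takes a forward step and then a proximal step, so its values need not be convex. We reverse the order, as in Robinson's normal map [13]. For $\alpha>0$ put
$$J(u):=\operatorname*{argmin}_{y\in C}\Big\{\frac\alpha2\|y-u\|^2+\varphi(y)\Big\},\qquad T(u):=J(u)-\frac1\alpha F(J(u)).\tag{2.2}$$

**Lemma 2.1** *The mapping $T$ in (2.2) has closed convex values, and $\operatorname{res}(J(u))\le\alpha\,d(u,T(u))$ for all $u\in\mathbb R^n$.*

**Proof.** The first assertion is clear. The second follows from $\alpha(u-J(u))\in\partial\psi(J(u))$ and $\alpha(u-T(u))=\alpha(u-J(u))+F(J(u))$. □

The next theorem uses the estimates of [2, Theorems 2.1–2.3], but imposes them on one selection only.

**Theorem 2.1** *Let $g$ be a selection of $F$ on $C$, and let $\beta,L,\eta,\gamma>0$. Consider three cases.*

*(i) $g$ is $\beta$-strongly monotone and $L$-Lipschitz, $\alpha=L^2/\beta$ and $\theta=\arcsin(\beta/L)$.*

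*(ii) $g$ is monotone and $L$-Lipschitz, $\varphi$ is $\eta$-strongly convex, $\alpha=L^2/\eta$ and $\theta=\arctan(\eta/L)$.*

*(iii) $g$ is $\gamma$-cocoercive, $\alpha=1/(2\gamma)$ and $\theta=0$.*

*In each case $f:=(I-g/\alpha)\circ J$ is a selection of $T$ with Lipschitz constant $\delta=\cos\theta$. Its fixed points are the points $u^*=x^*-g(x^*)/\alpha$ for which $(x^*,g(x^*))$ satisfies (2.1).*

**Proof.** The mapping $J$ is nonexpansive, and in case (ii) it is $\alpha/(\alpha+\eta)$-Lipschitz. Expanding the square shows that $I-g/\alpha$ has Lipschitz constant $\sqrt{1-\beta^2/L^2}$, $\sqrt{1+L^2/\alpha^2}$ and $1$ in the three cases. The products of the constants equal $\cos\theta$. Finally, $J(x-g(x)/\alpha)=x$ if and only if $-g(x)\in\partial\psi(x)$. □

The usual iterations fail on $\mathcal T(\delta,D)$ for every $\delta>0$.

**Example 2.1** Identify $\mathbb R^2$ with $\mathbb C$, let $0<\delta\le1$, and put
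$$T(x):=\{cx:\ |c|\le2,\ \operatorname{Im}c\ge\delta\}.$$
This mapping is Hausdorff Lipschitz and has the selection $f(x)=i\delta x$. We have $P_{T(x)}(x)=(1+i\delta)x$, so $d(x,T(x))=\delta|x|$. For any real steps $\lambda_k$, the iteration
$$x_{k+1}=(1-\lambda_k)x_k+\lambda_kP_{T(x_k)}(x_k)=(1+i\delta\lambda_k)x_k$$
never decreases the residual. This includes Nadler's iteration, for which $\lambda_k=1$. △

## 3 Algorithms

Fix $\delta\in[0,1]$, and put $\theta=\arccos\delta$ and $a=2\theta/\pi\in[0,1]$. Define
$$S(t):=\frac{\sinh at}{\sin\theta}\quad(\delta<1),\qquad S(t):=\frac{2t}\pi\quad(\delta=1),$$
so that $\varepsilon_\delta(N)=1/S(\frac12\ln N)$. With $\Lambda(z):=\operatorname{artanh}\sqrt z$, let
$$B(z):=\frac{\sqrt z}{S(\Lambda(z))},\qquad \Phi(z):=2S(\Lambda(z))^2=\frac{2z}{B(z)^2}=\sum_{j\ge1}c_jz^j.\tag{3.1}$$
Both functions are even in $\sqrt z$ and have real Taylor coefficients. On $\mathbb C\setminus[1,\infty)$ we have $|\operatorname{Im}\Lambda|<\pi/2$, and the only zero of $S$ in this strip is $0$. Hence $B$ and $\Phi$ are analytic on $\mathbb C\setminus[1,\infty)$. The function $1+\Phi$ is the conformal map of [5, 14].

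The coefficients are easy to compute. For $\delta<1$ we have $c_j=m_{2j}/\sin^2\theta$, where
$$m_0=1,\qquad m_1=2a,\qquad (k+1)m_{k+1}=2am_k+(k-1)m_{k-1}.$$
In particular $c_j=2$ for $\delta=0$. For $\delta=1$ we have $c_j=\frac8{\pi^2j}\big(1+\frac13+\dots+\frac1{2j-1}\big)$.

**Algorithm 3.1.** Choose integers $N,M\ge2$, and put
$$r:=1-\frac1M,\qquad K:=\frac{\sqrt{N+2M}+8\sqrt M}{\sqrt N},\qquad h:=\frac12KD\,\varepsilon_\delta(M),\qquad x_0:=0.$$

*Iteration $k$* $(k=0,\dots,N-1)$. Compute $y_k:=P_{T(x_k)}(x_k)$. If $y_k=x_k$, return $x_k$. Otherwise put $p_k:=(x_k-y_k)/\|x_k-y_k\|$ and
$$x_{k+1}:=-h\sum_{j=1}^{k+1}c_jr^j\,p_{k+1-j}.\tag{3.2}$$

After the last iteration, return a point $x_k$, $k<N$, for which $\|x_k-y_k\|$ is smallest.

**Theorem 3.1** *Let $0\le\delta\le1$, $D>0$ and $T\in\mathcal T(\delta,D)$. In every dimension, the point $\bar x$ returned by Algorithm 3.1 satisfies*
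$$d(\bar x,T(\bar x))\le KD\,\varepsilon_\delta(M).$$
*For $M=N$ this is at most $10D\varepsilon_\delta(N)$. For $\delta=1$ and $M=\lceil N/\ln N\rceil$ it is $(\pi+o(1))D/\ln N$ as $N\to\infty$.*

The proof needs two lemmas. Put $m(z):=1+\operatorname{Re}\Phi(z)-\delta|\Phi(z)|$.

**Lemma 3.1** *(a) $B(z)=b_0-\sum_{j\ge1}b_jz^j$, where $b_1\ge b_2\ge\dots\ge0$ and $\sum_{j\ge1}b_j\le b_0$.*

*(b) $m(z)>0$ for $|z|<1$.*

*(c) Let $0<r<1$, $|z|=1$ and $\rho:=|1-z|/(1-r)$. Then*
$$|\Phi(rz)|\ge\frac{\Phi(r)}{(1+\rho)^2},\qquad m(rz)\ge\frac{m(r)}{(1+\rho)^2}.$$

**Proof.** (a) Let $z$ tend to $x>1$ from the upper half-plane. Then $\Lambda(z)$ tends to $s+i\pi/2$ with $s$ real, and $\operatorname{Im}S(s+i\pi/2)=\cosh as>0$. Hence $\operatorname{Im}B(x+i0)<0$.

Moreover $B(z)\to0$ as $z\to1$. At infinity $B(z)=O(|z|^{1/2})$, because there $\Lambda\to\pm i\pi/2$ and $|S(\Lambda)|\to1$. We may therefore deform the contour in Cauchy's formula onto the cut, which gives
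$$b_j=\frac1\pi\int_1^\infty|\operatorname{Im}B(x+i0)|\,x^{-j-1}\,dx\qquad(j\ge1).$$
These numbers are nonnegative and nonincreasing. Since $B>0$ on $(0,1)$, their sum is at most $b_0$.

(b) For $|z|<1$ we have $\Lambda=s+i\tau$ with $|\tau|<\pi/4$. If $\delta=1$, then $m=1-16\tau^2/\pi^2>0$. If $\delta<1$, then
$$\sin^2\theta\,\operatorname{Re}\Phi=\cosh2as\,\cos2a\tau-1,\qquad \sin^2\theta\,|\Phi|=\cosh2as-\cos2a\tau.$$
Consequently
$$m\sin^2\theta=(\cos2a\tau-\delta)(\cosh2as+\delta).$$
This is positive because $|2a\tau|<\theta$.

(c) Using $|1-z^j|\le j|1-z|$, $(1-r)jr^j\le1-r^j$ and (a), we get
$$|B(rz)-B(r)|\le\rho\,(1-r)\sum_{j\ge1}jb_jr^j\le\rho\sum_{j\ge1}b_j(1-r^j)\le\rho B(r).$$
By (3.1) this gives the first inequality.

The function $m$ is the minimum over $|\lambda|=1$ of the harmonic functions $1+\operatorname{Re}((1-\delta\lambda)\Phi)$. By (b) each of them is positive, so it is the Poisson integral of a positive measure. For $|\xi|=1$ we have $|\xi-rz|\le(1+\rho)|\xi-r|$. Thus each of these functions satisfies the second inequality, and so does their minimum. □

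From now on, $\int$ without limits denotes the mean over the unit circle. For a summable sequence $(u_k)_{k\in\mathbb Z}$ we write $\hat u(z):=\sum_ku_kz^k$.

**Lemma 3.2** *Let $0<r<1$. Let $u,v$ be summable sequences in $\mathbb R^n$ such that $\|v_k\|\le\delta\|u_k\|$ and $\|v_k-v_j\|\le\delta\|u_k-u_j\|$ for all $j,k$. Then*
$$\int\frac{\|\hat v(z)\|^2}{|\Phi(rz)|}\le\delta^2\int\frac{\|\hat u(z)\|^2}{|\Phi(rz)|}.$$

**Proof.** On the circle, $1/|\Phi(rz)|=|B(rz)|^2/(2r)$. Put $\tilde b_j=b_jr^j$. For $l\ge1$, the coefficient of $z^{\pm l}$ in $|B(rz)|^2$ is
$$-d_l:=-b_0\tilde b_l+\sum_{j\ge1}\tilde b_j\tilde b_{j+l}\le\tilde b_l\Big(-b_0+\sum_{j\ge1}\tilde b_j\Big)\le0,$$
by Lemma 3.1(a). Hence $|B(rz)|^2=B(r)^2+\sum_{l\ge1}d_l|1-z^l|^2$. Parseval's identity gives
$$\int|B(rz)|^2\|\hat v\|^2=B(r)^2\sum_k\|v_k\|^2+\sum_{l\ge1}d_l\sum_k\|v_{k+l}-v_k\|^2.$$
The same identity holds for $u$, and we compare the two term by term. □

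**Proof of Theorem 3.1.** Let $f$ be the selection and $x^*$ its fixed point, with $\|x^*\|\le D$. We may assume that the algorithm does not stop early. Since $f(x_k)\in T(x_k)$, the characterization of the projection gives
$$d(x_k,T(x_k))\le\langle x_k-f(x_k),p_k\rangle.$$
It is therefore enough to prove that
$$\Sigma:=\sum_{k=0}^{N-1}\langle x_k-f(x_k),p_k\rangle\le NKD\,\varepsilon_\delta(M).\tag{3.3}$$

*Step 1. Passage to the circle.* Put $p_k=0$ for $k\notin\{0,\dots,N-1\}$. Define $x_k:=-h\sum_{j\ge1}c_jr^jp_{k-j}$ for all $k\in\mathbb Z$, which agrees with (3.2). This sequence is summable, and $\hat x(z)=-h\Phi(rz)\hat p(z)$.

Let $\chi$ be a finitely supported real sequence with $\chi_k=1$ for $0\le k<N$, to be chosen in Step 3. Put
$$u_k:=x_k-\chi_kx^*,\qquad v_k:=f(x^*+u_k)-x^*.$$
These sequences satisfy the hypotheses of Lemma 3.2, and $\Sigma=\sum_{k\in\mathbb Z}\langle u_k-v_k,p_k\rangle$.

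In Steps 1 and 2, $\Phi$ and $m$ without an argument are evaluated at $rz$. By Parseval's identity, the Cauchy–Schwarz inequality and Lemma 3.2,
$$-\sum_k\langle v_k,p_k\rangle\le\delta\Big(\int\frac{\|\hat u\|^2}{h|\Phi|}\Big)^{1/2}\Big(\int h|\Phi|\,\|\hat p\|^2\Big)^{1/2}\le\frac\delta2\int\Big(\frac{\|\hat u\|^2}{h|\Phi|}+h|\Phi|\,\|\hat p\|^2\Big).$$
Substitute $\hat u=-h\Phi\hat p-y$, where $y:=\hat\chi x^*$, and put $U:=\Phi/|\Phi|$. Adding $\sum_k\langle u_k,p_k\rangle=\int\operatorname{Re}\langle\hat u,\hat p\rangle$, we obtain
$$\Sigma\le\int\Big(h(1-m)\|\hat p\|^2-\operatorname{Re}\langle(1-\delta U)\hat p,y\rangle+\frac{\delta\|y\|^2}{2h|\Phi|}\Big).\tag{3.4}$$

*Step 2. A pointwise estimate.* Since $m>0$,
$$-hm\|\hat p\|^2-\operatorname{Re}\langle(1-\delta U)\hat p,y\rangle\le\frac{|1-\delta U|^2\|y\|^2}{4hm}.$$
The definition of $m$ gives $|1-\delta U|^2=1-\delta^2+2\delta(1-m)/|\Phi|$. Also $\int\|\hat p\|^2=N$. So (3.4) yields
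$$\Sigma\le hN+\frac{D^2}{4h}\int|\hat\chi|^2\,\frac{1-\delta^2+2\delta/|\Phi|}{m}.$$
We have $m(r)=1+(1-\delta)\Phi(r)$ and $2\delta\le1+\delta$. By Lemma 3.1(c), with $\rho=M|1-z|$, the last fraction is at most
$$(1+\rho)^4\,\frac{(1-\delta^2)\Phi(r)+2\delta}{\Phi(r)\big(1+(1-\delta)\Phi(r)\big)}\le(1+\rho)^4\,\frac{2}{\Phi(r)}.$$
Finally, $\Lambda(r)=\frac12\ln\big((1+\sqrt r)^2M\big)\ge\frac12\ln M$, so $2/\Phi(r)\le\varepsilon_\delta(M)^2$. Therefore
$$\Sigma\le hN+\frac{D^2\varepsilon_\delta(M)^2}{4h}\int(1+\rho)^4|\hat\chi|^2.\tag{3.5}$$

*Step 3. Choice of $\chi$.* Put
$$E(z):=\frac1M\sum_{j=0}^{M-1}z^j,\qquad \hat\chi(z):=E(z)^2\sum_{k=2-2M}^{N-1}z^k.$$
Then $\chi_k=1$ for $0\le k<N$. On the circle we have $|E|\le1$ and $|1-z||E|\le2/M$, and the last sum has modulus at most $2/|1-z|$. Since $\|E\|_{L^2}=M^{-1/2}$, it follows that
$$\|\hat\chi\|_{L^2}\le\sqrt{N+2M},\qquad\|\rho\hat\chi\|_{L^2}\le2\sqrt M,\qquad\|\rho^2\hat\chi\|_{L^2}\le4\sqrt M.$$
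Hence the integral in (3.5) is at most $K^2N$. Inserting the value of $h$ proves (3.3).

For $M=N$ we have $K=8+\sqrt3<10$. For $M=\lceil N/\ln N\rceil$ we have $K\to1$ and $\ln M/\ln N\to1$. □

**Remark 3.1** The proof of (3.3) uses only $\|p_k\|\le1$. So projections can be replaced by separation. Suppose an oracle either accepts $x_k$ or returns some unit vector $p_k$ with $\langle x_k-y,p_k\rangle>KD\varepsilon_\delta(M)$ for all $y\in T(x_k)$. However it chooses these vectors, it must accept one of $x_0,\dots,x_{N-1}$.

We now return to (VIP) and apply Algorithm 3.1 to the mapping (2.2). At an iterate $u_k$ we solve one strongly convex program to get $x_k=J(u_k)$. We then compute $w_k:=P_{F(x_k)}(\alpha(x_k-u_k))$, and the direction $p_k$ is the normalization of $w_k+\alpha(u_k-x_k)$.

**Theorem 3.2** *Let $F$ have a selection $g$ as in Theorem 2.1. In case (iii), assume also that $(x^*,g(x^*))$ satisfies (2.1) for some $x^*$. Let $D>0$ bound the norm of a fixed point $u^*$ of $f$. Let $\bar u$ be returned by Algorithm 3.1 with $M=N$, and put $\bar x=J(\bar u)$. Then*
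$$\operatorname{res}(\bar x)\le\frac{10LD}{\sinh\big(\frac\theta\pi\ln N\big)}\quad\text{in cases (i) and (ii)},\qquad\operatorname{res}(\bar x)\le\frac{5\pi D}{\gamma\ln N}\quad\text{in case (iii)}.$$

**Proof.** In cases (i) and (ii), $u^*$ exists by the Banach principle, and $\alpha\sin\theta\le L$. In all cases $T\in\mathcal T(\delta,D)$ by Theorem 2.1. Now combine Theorem 3.1 with Lemma 2.1. □

**Remark 3.2** In case (i) with $C=\mathbb R^n$ and $\varphi=0$, the first iterate has residual at most $LD$. Since $\min\{1,10/\sinh t\}\le21e^{-t}$ for $t>0$, we obtain $\operatorname{res}(\bar x)\le21LD\,N^{-\theta/\pi}$.

## 4 Lower Bounds

An *$N$-step method* chooses points $x_0,\dots,x_{N-1}$ one after another, receives the entire value of the mapping at each, and returns a point $x_N$. Each choice may be any Borel function of the earlier answers and of a random seed. The method knows the dimension and all constants of the problem class. We call a mapping *regular* if it has nonempty compact convex values and is continuous in the Hausdorff distance.

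**Theorem 4.1** *Let $0\le\delta\le1$, $D>0$ and $N\ge2$, and let $n$ be sufficiently large in terms of these data. For every $N$-step method in $\mathbb R^n$ there is a regular $T\in\mathcal T(\delta,D)$ such that, with probability at least $1/2$,*
$$d(x_N,T(x_N))>D\varepsilon_\delta(N)/45.$$
*For $\delta=1$, the right-hand side can be replaced by $(\pi-o(1))D/\ln N$ as $N\to\infty$.*

**Theorem 4.2** *Let $0<\beta\le L$, $\theta=\arcsin(\beta/L)$, $D>0$ and $N\ge2$, and let $n$ be sufficiently large in terms of these data. For every $N$-step method in $\mathbb R^n$ there is a regular $F$ with the following properties. It has a $\beta$-strongly monotone, $L$-Lipschitz selection whose zero has norm $D$, and with probability at least $1/2$,*
$$d(0,F(x_N))>\tfrac25LD\,N^{-\theta/\pi}.$$

Theorem 4.2 matches Remark 3.2 up to an absolute constant. Both theorems rest on the following lemma.

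**Lemma 4.1** *Let $V$ be a Euclidean space of dimension $d$. Let $A$ be a linear operator on $V$ with $\langle Ax,x\rangle\ge\beta\|x\|^2$ and $\|A\|\le L$, where $\beta>0$. Let $p_0,\dots,p_N\in V$ be linearly independent and of norm at most $1$. Suppose that the vectors $q_k:=A^{T}p_k$ satisfy*

*(a) $\langle q_k,p_j\rangle=0$ for $j<k$;*

*(b) every convex combination of $q_0,\dots,q_N$ has norm at least $\mu>0$.*

*Let $0<\varepsilon<\mu D$ and $c\in[\beta,L]$, and let $n$ be sufficiently large. Then for every $N$-step method in $\mathbb R^n$ there is a regular $F$ such that $d(0,F(x_N))>\varepsilon$ with probability at least $1/2$. This $F$ has a selection $g(x)=\tilde A(x-x^*)$, where $\|x^*\|=D$ and $\tilde A$ is orthogonally similar to $A\oplus cI$.*

**Proof.** Choose an orthonormal basis $e_0,\dots,e_{d-1}$ of $V$ with $\operatorname{span}(e_0,\dots,e_k)=\operatorname{span}(p_0,\dots,p_k)$ for $k\le N$. By (a), $q_k\in\operatorname{span}(e_k,\dots,e_{d-1})$.

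Let $\xi$ be the point of least norm in the convex hull of the $q_k$, and put $x^*:=-D\xi/\|\xi\|$. By (b), $-\langle x^*,q_k\rangle\ge\mu D$ for all $k$. Embed $V$ in $\mathbb R^n$ by a uniformly random linear isometry, and extend $A$ by $cI$ on $V^\perp$. This defines $\tilde A$ and $g$.

*The mapping.* For a small $\kappa>0$, put $\rho_{-1}(x):=1$ and
$$\rho_k(x):=\min\Big\{1,\ \max_{k\le j<d}\Big(\frac{|\langle x,e_j\rangle|}{\kappa(1+\|x\|)}-1\Big)_+\Big\}\qquad(0\le k\le N).$$
These functions are continuous in $x$ and nonincreasing in $k$. Hence
$$p(x):=\sum_{k=0}^N\big(\rho_{k-1}(x)-\rho_k(x)\big)p_k$$
has norm at most $1$. Let $F(x)$ consist of all $w$ satisfying
$$\begin{aligned}
\|w\|&\le L(\|x\|+D)+1,\\
\langle w,x\rangle&\ge\beta\|x\|^2-LD\|x\|-1,\\
\langle w,p(x)\rangle&\ge\mu D\,(1-\rho_N(x))-3L\kappa\sqrt d\,(1+\|x\|).
\end{aligned}\tag{4.1}$$

The point $g(x)$ satisfies the first two inequalities strictly. If $p_k$ has positive weight in $p(x)$, then $\rho_k(x)<1$, so $|\langle x,e_j\rangle|<2\kappa(1+\|x\|)$ for all $j\ge k$. Since $\|q_k\|\le L$, this gives
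$$\langle g(x),p_k\rangle=\langle x-x^*,q_k\rangle\ge\mu D-2L\kappa\sqrt d\,(1+\|x\|).$$
The weights sum to $1-\rho_N(x)$, so $g(x)$ also satisfies the third inequality strictly.

Thus $g$ is a selection of $F$. The mapping $F$ is locally bounded and has a closed graph, so it is upper semicontinuous. Strict feasibility of the convex system (4.1) makes it lower semicontinuous. Hence $F$ is regular.

*The residual.* By the second inequality in (4.1), there is $R$, depending only on $\beta,L,D,\varepsilon$, such that $d(0,F(x))>\varepsilon$ for $\|x\|\ge R$. Fix $\kappa$ so that $3L\kappa\sqrt d\,(1+R)<\mu D-\varepsilon$. The third inequality then shows that
$$\rho_N(x)=0\quad\Longrightarrow\quad d(0,F(x))>\varepsilon.\tag{4.2}$$

*The information.* Call $x$ *blind at level $i$* if $|\langle x,e_j\rangle|\le\kappa(1+\|x\|)$ for all $j\ge i$. Let $x$ be such a point, with $i\le N$. Then $\rho_k(x)=0$ for $k\ge i$, and for $k<i$ the maximum in $\rho_k(x)$ may be restricted to $j<i$. So $F(x)$ is determined by $x$ and $e_0,\dots,e_i$.

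By induction, there are functions $X_i$ of the seed and of $e_0,\dots,e_{i-1}$ such that $x_i=X_i$ whenever $x_l$ is blind at level $l$ for all $l<i$. Given the seed and $e_0,\dots,e_{i-1}$, each $e_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension $n-i$. The conditional mean of $\langle X_i,e_j\rangle^2$ is therefore at most $\|X_i\|^2/(n-i)$.

By Chebyshev's inequality, the probability that some $X_i$, $0\le i\le N$, is not blind at level $i$ is at most
$$\frac{(N+1)d}{\kappa^2(n-N)}.$$
This is at most $1/2$ for large $n$. Outside this event $\rho_N(x_N)=0$, and (4.2) applies. By Fubini's theorem, some fixed embedding has the required property. □

Let $H$ be the real Hilbert space of square integrable functions on the unit circle with real Fourier coefficients. For $\lambda\in\mathbb R^{N+1}$ write $\lambda(z)=\sum_{k=0}^N\lambda_kz^k$. If $\lambda$ is a probability vector and $0<t\le1$, then
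$$|\lambda(e^{i\omega})|\ge\operatorname{Re}\big(e^{-iN\omega/2}\lambda(e^{i\omega})\big)\ge\cos(t/2)\qquad\text{for }|\omega|\le t/N.\tag{4.3}$$

**Proof of Theorem 4.1.** Until Step 4 we assume $\delta<1$, so that $a>0$.

*Step 1. A factorization.* Define
$$P(z):=\frac1{\sqrt{1-z}\,\cosh a\Lambda(z)}=\sum_{j\ge0}P_jz^j,\qquad Q(z):=\frac{B(z)}{\sqrt{1-z}}.$$
Both functions are analytic on the closed disk except at $z=1$, where they are $O(|1-z|^{(a-1)/2})$. So they belong to the Hardy space $H^2$. Their coefficients are real, and $P_0=1$.

For $z=e^{i\omega}$ with $0<\omega\le\pi$, we have
$$\Lambda=s+\frac{i\pi}4,\qquad s=\frac12\ln\cot\frac\omega4,\qquad\frac{d\omega}{|1-z|}=-2\,ds,\qquad\frac{\sqrt z}{1-z}=\frac i{|1-z|}.$$
Writing $b=\cosh2as$, we also have
$$|\sinh a\Lambda|^2=\frac{b-\delta}2=\sinh^2as+\sin^2\frac\theta2,\qquad|\cosh a\Lambda|^2=\frac{b+\delta}2=\sinh^2as+\cos^2\frac\theta2.$$
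Now
$$PQ=\frac{2i\sin\theta}{|1-z|\sinh2a\Lambda},\qquad\operatorname{Im}\sinh2a\Lambda=b\sin\theta,\qquad|\sinh2a\Lambda|^2=b^2-\delta^2.$$
It follows that
$$2\operatorname{Re}(PQ)=\frac{4b\sin^2\theta}{|1-z|\,(b^2-\delta^2)}=\sin^2\theta\,|P|^2+|Q|^2.\tag{4.4}$$
By conjugation, the outer terms of (4.4) agree on the whole circle except at $z=1$.

*Step 2. The operator.* For $0\le k\le N$, define elements of $H$ by
$$p_k:=\sum_{j=0}^kP_{k-j}z^j,\qquad q_k:=z^kQ.$$
The $p_k$ are linearly independent, and $\langle q_k,p_j\rangle=0$ for $j<k$.

Given $\lambda\in\mathbb R^{N+1}$, put $p=\sum\lambda_kp_k$ and $q=\sum\lambda_kq_k=\lambda Q$. The function $p$ is obtained from $\lambda\bar P$ by deleting the negative powers of $z$, and $q$ has no negative powers. Hence (4.4) gives
$$2\langle p,q\rangle=\int|\lambda|^2\,2\operatorname{Re}(PQ)=\sin^2\theta\,\|\lambda\bar P\|^2+\|q\|^2\ge(1-\delta^2)\|p\|^2+\|q\|^2.$$
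This says that $\|p-q\|\le\delta\|p\|$.

Let $V$ be the span of all the $p_k$ and $q_k$. Define $A$ on $V$ by $A^Tp_k=q_k$, and by $A^T=I$ on the orthogonal complement of the $p_k$ in $V$. Then $\|I-A\|\le\delta$.

*Step 3. The margin.* Let $0<t\le1/4$, and put $\sigma:=\frac12\ln(4N/t)+\frac\pi4$.

We first bound $\|p_k\|^2\le\sum_{j\le N}P_j^2$ in two ways. By the formulas of Step 1,
$$\|P\|^2=\frac2\pi\int_0^\infty\frac{ds}{\sinh^2as+\cos^2(\theta/2)}\le\frac2{\pi a\cos^2(\theta/2)}.$$
Next, $|\cosh a\Lambda|\ge\cos(\theta/2)$ on the disk. The coefficients $P_0,\dots,P_N$ do not change if $(1-z)^{-1/2}$ is replaced by its Taylor polynomial of degree $N$. Therefore
$$\cos^2\frac\theta2\,\sum_{j\le N}P_j^2\le\sum_{j\le N}\binom{2j}j^216^{-j}\le1+\frac{1+\ln N}\pi\le\frac{2\sigma}\pi.$$
Together these give
$$\max_k\|p_k\|^2\le\frac{2\min\{1,a\sigma\}}{\pi a\cos^2(\theta/2)}.\tag{4.5}$$

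Now let $\lambda$ be a probability vector. The arc $0<\omega\le t/N$ contains all points with $s\ge\sigma-\pi/4$. Also $\sinh^2as+\sin^2(\theta/2)\le\sinh^2(a(s+\pi/4))$, because $\theta/2=a\pi/4$. So (4.3) gives
$$\|\lambda Q\|^2\ge\frac2\pi\cos^2\frac t2\,\sin^2\theta\int_\sigma^\infty\frac{ds}{\sinh^2as}=\frac2{\pi a}\cos^2\frac t2\,\sin^2\theta\,(\coth a\sigma-1).\tag{4.6}$$

Divide all $p_k$ and $q_k$ by $\max_k\|p_k\|$. By (4.5) and (4.6), Lemma 4.1 applies with $\beta=1-\delta$, $L=1+\delta$, $c=1$ and
$$\mu^2=\cos^2\frac t2\,\cos^2\frac\theta2\cdot\frac{1-e^{-2a\sigma}}{2\min\{1,a\sigma\}}\cdot\frac1{S(\sigma)^2}.\tag{4.7}$$
Put $T(x):=x-F(x)$. Its selection $I-g$ is $\delta$-Lipschitz and fixes $x^*$, so $T\in\mathcal T(\delta,D)$. Evaluating $T$ is equivalent to evaluating $F$, and $d(x,T(x))=d(0,F(x))$. Thus the residual can be forced above any $\varepsilon<\mu D$.

*Step 4. The constants.* Take $t=1/4$, so that $\sigma\le\frac12\ln(77N)$. We have $\cos^2(\theta/2)\ge1/2$, and $1-e^{-2x}\ge(1-e^{-2})\min\{1,x\}$ for $x\ge0$. Hence (4.7) gives $\mu\ge0.46\,\varepsilon_\delta(77N)$.

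For $y>x>0$ the ratio $\sinh ay/\sinh ax$ increases with $a$. Therefore
$$\frac{\varepsilon_\delta(N)}{\varepsilon_\delta(77N)}\le\frac{\varepsilon_0(N)}{\varepsilon_0(77N)}\le\frac{\sqrt{77}\,N}{N-1}<18.$$
So $\mu>\varepsilon_\delta(N)/40$, which proves the theorem for $\delta<1$.

For $\delta=1$, note that $\mathcal T(\delta',D)\subseteq\mathcal T(1,D)$ and that $\varepsilon_{\delta'}(N)\to\varepsilon_1(N)$ as $\delta'\uparrow1$. The first assertion follows by taking $\delta'$ close to $1$.

For fixed $N$ and $t$, the number $\mu$ in (4.7) tends to $\pi\cos(t/2)/(2\sigma)$ as $\delta'\uparrow1$. With $t=1/\ln N$ and $N$ large, this limit is $(\pi-o(1))/\ln N$. This proves the second assertion. □

**Proof of Theorem 4.2.** Put $a=2\theta/\pi$, and now let $P(z):=(1-z)^{(a-1)/2}\in H^2$. On the circle, $|\arg(P/\bar P)|\le\pi/2-\theta$. So multiplication by $LP/\bar P$ is an operator $G$ on $H$ that has norm $L$ and is $\beta$-strongly monotone. Put
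$$p_k:=\frac{z^k\bar P}{\|P\|},\qquad q_k:=Gp_k=\frac{Lz^kP}{\|P\|}\qquad(0\le k\le N).$$
The $p_k$ are linearly independent unit vectors, and $\langle q_k,p_j\rangle=0$ for $j<k$. Let $V$ be the span of all the $p_k$ and $q_k$, and let $A^T$ be the compression of $G$ to $V$. Then $A$ is $\beta$-strongly monotone, $\|A\|\le L$ and $A^Tp_k=q_k$.

For $0<\omega\le\pi$ we have $2\omega/\pi\le|1-e^{i\omega}|\le\omega$. Hence $\|P\|^2\le1/a$. For a probability vector $\lambda$, (4.3) with $t=1$ gives
$$\|\lambda P\|^2\ge\frac{\cos^2(1/2)}\pi\int_0^{1/N}\omega^{a-1}\,d\omega=\frac{\cos^2(1/2)}{\pi a}N^{-a}.$$
So Lemma 4.1 applies with $c=\beta$ and
$$\mu=\frac{\cos(1/2)}{\sqrt\pi}\,LN^{-a/2}>\frac25LN^{-\theta/\pi}.\qquad\square$$

Inverting the bounds of Theorems 3.1 and 4.1 gives the complexity stated in the Summary.

**Corollary 4.1** *Let $N_\delta(\varepsilon)$ be the least $N$ such that, in every dimension, some $N$-step method achieves $d(x_N,T(x_N))\le\varepsilon$ with probability greater than $1/2$ for every $T\in\mathcal T(\delta,D)$. Then, as $\varepsilon/D\to0$,*
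$$N_\delta(\varepsilon)=\Theta\big((D/\varepsilon)^{\pi/\arccos\delta}\big)\quad\text{for each fixed }\delta<1,\qquad\ln N_1(\varepsilon)\sim\pi D/\varepsilon.$$

**Remark 4.1** The lower bounds require the dimension to grow with $N$. The mappings that realize them are Hausdorff continuous, but we claim no uniform Lipschitz constant for them. We leave open the optimal rate in fixed dimension, and the optimal rate when $T$ also has a prescribed Hausdorff Lipschitz constant $L>1$.
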